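# Limits to Chernoff-Savage and Hodges-Lehmann results for rank tests of multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hallin and Paindaveine (2008) gave lower bounds on the Pitman efficiency, relative to Wilks' test, of the normal-score and Wilcoxon tests of independence between elliptical vectors of dimensions $p$ and $q$. We determine how far these bounds can be improved, for smooth marginals with finite variances and local Konijn alternatives. First, for spherical marginals with variances $\sigma_1^2,\sigma_2^2$, both bounds must be multiplied by $4\sigma_1^2\sigma_2^2/(\sigma_1^2+\sigma_2^2)^2$. No rank-based test, linear or not, avoids this factor, so none dominates Wilks' test when $\sigma_1\ne\sigma_2$. Second, among nondecreasing scores whose supremum is at most $\gamma\ge\sqrt3$ times their root mean square, we find the score with the largest bound. At the Wilcoxon value $\gamma=\sqrt3$, it improves on Wilcoxon's bound in every dimension. For equal variances, it replaces the high-dimensional limit $9/16$ by $1-\exp\{-(1-\frac12\log3+o(1))\min(p,q)\}$.

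## 1. Introduction

### 1.1. Efficiency bounds for tests of independence

In location models, normal-score rank tests are never less efficient than Student's test (Chernoff and Savage [1]), and the efficiency of Wilcoxon's test is at least $.864$ (Hodges and Lehmann [10]).

Hallin and Paindaveine [7] took up the same questions for independence between two elliptical vectors. They compared the rank score tests of Taskinen, Kankainen and Oja [17] with the test of Wilks [19], under the local alternatives of Konijn [13]. For normal (van der Waerden) scores, they obtained the lower bound $1$ on the asymptotic relative efficiency (ARE). For Wilcoxon scores, they obtained a bound that depends on the dimensions and tends to $9/16$.

Later work carried such bounds over to ranks defined by measure transportation; see Deb, Bhattacharya and Sen [2] and Shi, Drton, Hallin and Han [16]. The latter authors allow two unrelated mixing matrices, and obtain the bounds under a matrix identity linking these to the marginal covariances.

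All these results concern particular tests. We ask what the best possible guarantees are.

### 1.2. How far the bounds can go

Throughout, the marginals are elliptical, with smooth densities, finite variances and finite Fisher information.

Our starting point is a surprising feature of [7]. Its ARE formula depends on the ratio of the marginal scales, and exceeds one for Gaussian marginals with different variances. Yet in that case the normal-score test and Wilks' test are asymptotically equivalent. The explanation is that the formula gives the ARE only when the variances agree. For spherical marginals with variances $\sigma_1^2$ and $\sigma_2^2$, it has to be multiplied by

$$
\Gamma=\frac{4\sigma_1^2\sigma_2^2}{(\sigma_1^2+\sigma_2^2)^2}. \tag{1.1}
$$

We show that the exact lower bounds are those of [7] multiplied by $\Gamma$. Thus the bounds of [7] are correct for equal variances and fail otherwise. Proposition 1 gives the exact bound for all covariance matrices, mixing matrices and nondecreasing scores.

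Our first main result, Proposition 2, is that this loss is a property of ranks, not of the particular statistic. Among *all* rank-based tests, the van der Waerden test has the largest guaranteed local power. The efficiency $\Gamma$ therefore cannot be improved. The proof uses the weak continuity of limiting power functions, which is close in spirit to Janssen's [12] results on goodness-of-fit tests.

The second main result concerns the Hodges-Lehmann bound. A reason to prefer Wilcoxon scores to normal ones is that they are bounded. Proposition 3 finds the nondecreasing score with the best guarantee under a bound on its standardized supremum, for every bound at least as large as Wilcoxon's. Proposition 4 gives the exact exponential rate of the remaining loss as the dimension grows.

The constraint is of the kind introduced by Hampel [9], and the saddle-point method goes back to Huber [11]. Here, however, the criterion is the worst ARE over all radial densities, not the efficiency at or near one model. Maximin efficiency over specified families of densities is due to Gastwirth [3]. Bounds for *given* scores appear in Gastwirth [4], Hallin and Paindaveine [6], and Hallin, Swan and Verdebout [8]. We know of no earlier solution to the present problem, even in dimension one.

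### 1.3. Outline of the paper

Section 2 sets up the model and computes the AREs. Section 3 treats the Chernoff-Savage property and Section 4 the Hodges-Lehmann bound. Section 5 comments on the scope of the results.

## 2. Rank-based tests and their local powers

### 2.1. Radial functions and scores

Let $\mathcal F_k$ be the set of functions $f$ such that $\mathbf y\mapsto f(\|\mathbf y\|)$ is a positive, continuously differentiable probability density on $\mathbb R^k$ with

$$
\mathrm E\|\mathbf Y\|^2<\infty,\qquad \mathrm E\big[(1+\|\mathbf Y\|^2)\varphi_f^2(\|\mathbf Y\|)\big]<\infty .
$$

Here $\mathbf Y$ has this density and $\varphi_f:=-f'/f$. Write $\tilde f$, $\tilde F$ and $Q_f$ for the density, distribution function and quantile function of $\|\mathbf Y\|$. Let $\mathcal F_k^1$ be the subset on which $\mathrm{Cov}(\mathbf Y)=\mathbf I_k$.

A *score* is a nonzero, nonnegative, nondecreasing, continuous function $K\in L^2(0,1)$. The Wilcoxon score is $K_W(u)=u$. The van der Waerden score $J_k$ is the quantile function of the $\chi_k$ distribution. Norms and inner products are those of $L^2$ for functions, and the Frobenius ones for matrices. Put

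$$
C_k(K,f):=\langle K,\varphi_f\circ Q_f\rangle,\qquad D_k(K,f):=\langle K,Q_f\rangle .
$$

Since $\varphi_f\tilde f=-\tilde f'+(k-1)\tilde f/r$, integration by parts (after truncating $K$, if it is unbounded) gives

$$
C_k(K,f)=K(0+)\tilde f(0+)+\int_0^1\tilde f(Q_f)\,dK+(k-1)\int_0^1\frac{K}{Q_f}\,du>0. \tag{2.1}
$$

Replacing $\mathbf Y$ by $a\mathbf Y$ divides $C_k$ by $a$ and multiplies $D_k$ by $a$. Hence the constant

$$
\eta_k(K):=\inf_{f\in\mathcal F_k}\frac{C_k(K,f)D_k(K,f)}{k\|K\|^2}
$$

is also the infimum over $\mathcal F_k^1$. Lemmas 1 and 2 of [7], which come from [15] and [6], state that

$$
\eta_k(J_k)=1,\qquad \eta_k(K_W)=\frac{3(2x_k^2+k-1)^2}{32\,k\,x_k^2}. \tag{2.2}
$$

Here $x_k$ is the first positive stationary point of $\sqrt x$ times the Bessel function of the first kind of order $\sqrt{2k-1}/2$. The second constant tends to $3/4$ as $k\to\infty$.

The density attaining the second constant is not in $\mathcal F_k$, but this does not affect the infimum. Its radial density is bounded and compactly supported, so it can be approximated from $\mathcal F_k$ in both $L^2(dr)$ and $L^1((1+r)\,dr)$. By (2.1) and Hardy's inequality, $C_k(K_W,\cdot)$ and $D_k(K_W,\cdot)$ converge along such an approximation.

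### 2.2. Local alternatives

Fix positive definite covariance matrices $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$. Let $\mathbf Y_1,\mathbf Y_2$ be independent, and let $\boldsymbol\Sigma_1^{-1/2}\mathbf Y_1$ and $\boldsymbol\Sigma_2^{-1/2}\mathbf Y_2$ have radial functions $f\in\mathcal F_p^1$ and $g\in\mathcal F_q^1$. As in [16], we observe $n$ independent copies of

$$
\mathbf X_1=\mathbf Y_1+n^{-1/2}\mathbf M_1\mathbf Y_2,\qquad \mathbf X_2=\mathbf Y_2+n^{-1/2}\mathbf M_2\mathbf Y_1. \tag{2.3}
$$

The null hypothesis is that $\mathbf M_1$ and $\mathbf M_2$ vanish. We parametrize (2.3) by the $p\times q$ matrices

$$
\mathbf A:=\boldsymbol\Sigma_1^{-1/2}\mathbf M_1\boldsymbol\Sigma_2^{1/2},\qquad \mathbf B:=\boldsymbol\Sigma_1^{1/2}\mathbf M_2'\boldsymbol\Sigma_2^{-1/2}.
$$

The *spherical Konijn model* of [7] is the case where $\boldsymbol\Sigma_j=\sigma_j^2\mathbf I$, $\mathbf M_1=\delta\mathbf M$ and $\mathbf M_2=\delta\mathbf M'$. In that case

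$$
\mathbf A=\delta(\sigma_2/\sigma_1)\mathbf M,\qquad \mathbf B=\delta(\sigma_1/\sigma_2)\mathbf M. \tag{2.4}
$$

In [7] the diagonal blocks carry a factor $1-n^{-1/2}\delta$. This amounts to rescaling all observations and replacing $\delta$ by $\delta+o(1)$, which does not affect the local power of a scale-invariant test.

For the $i$th observation, let $\mathbf Z_{ji}:=\boldsymbol\Sigma_j^{-1/2}\mathbf X_{ji}$ and $\mathbf U_{ji}:=\mathbf Z_{ji}/\|\mathbf Z_{ji}\|$. Let $u_{1i}:=\tilde F(\|\mathbf Z_{1i}\|)$ and $u_{2i}:=\tilde G(\|\mathbf Z_{2i}\|)$. Under the null, the four components of

$$
W_i:=(u_{1i},\mathbf U_{1i},u_{2i},\mathbf U_{2i})
$$

are independent and uniform. Their joint law $\nu$ does not depend on $(f,g)$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\nu)$, and put $\Delta_n(h):=n^{-1/2}\sum_i h(W_i)$.

Our assumptions make the model differentiable in quadratic mean [18, Lemma 7.6]. Under the null, the log-likelihood ratio of (2.3) is therefore $\Delta_n(h)-\frac12\|h\|^2+o_P(1)$, where

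$$
h=\varphi_f(Q_f(u_1))\,Q_g(u_2)\,\mathbf U_1'\mathbf A\mathbf U_2+Q_f(u_1)\,\varphi_g(Q_g(u_2))\,\mathbf U_1'\mathbf B\mathbf U_2. \tag{2.5}
$$

### 2.3. The tests

Fix $\alpha\in(0,1)$. Wilks' test $\phi_{\mathcal N}$ and the test $\phi_{K_1,K_2}$ of [17] reject when their statistics exceed $\chi^2_{pq,1-\alpha}$. We use only the null representations of these statistics (see [17]). Up to $o_P(1)$ terms, they are respectively

$$
\Big\|n^{-1/2}\sum_i\mathbf Z_{1i}\mathbf Z_{2i}'\Big\|^2
\quad\text{and}\quad
\frac{pq}{\|K_1\|^2\|K_2\|^2}\Big\|n^{-1/2}\sum_iK_1(u_{1i})K_2(u_{2i})\mathbf U_{1i}\mathbf U_{2i}'\Big\|^2. \tag{2.6}
$$

The van der Waerden test is $\phi_{vdW}:=\phi_{J_p,J_q}$. Put

$$
c_1:=\frac{C_p(K_1,f)}{\sqrt p\,\|K_1\|},\qquad d_1:=\frac{D_p(K_1,f)}{\sqrt p\,\|K_1\|},
$$

and define $c_2,d_2$ in the same way from $(q,K_2,g)$. Let $\beta(x)$ be the probability that a $\chi^2_{pq}$ variable with noncentrality $x$ exceeds $\chi^2_{pq,1-\alpha}$.

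We have $\mathrm E\,\mathbf U_1\mathbf U_1'=\mathbf I_p/p$ and $\langle Q_f,\varphi_f\circ Q_f\rangle=\|Q_f\|^2=p$, and likewise in the second block. By Le Cam's third lemma, the two tests thus have limiting powers

$$
\beta(\|\mathbf A+\mathbf B\|^2)\quad\text{and}\quad\beta(\|c_1d_2\mathbf A+d_1c_2\mathbf B\|^2).
$$

For $\mathbf A+\mathbf B\ne\mathbf 0$, it follows that

$$
\mathrm{ARE}_{f,g}(\phi_{K_1,K_2}/\phi_{\mathcal N})=\frac{\|c_1d_2\mathbf A+d_1c_2\mathbf B\|^2}{\|\mathbf A+\mathbf B\|^2}. \tag{2.7}
$$

Under (2.4), the ARE formulas of [7] are (2.7) with the denominator replaced by $4\delta^2\|\mathbf M\|^2$. The ratio of this quantity to the true denominator is (1.1).

## 3. The limit of the Chernoff-Savage property

Define

$$
\Lambda:=2\big(\|\mathbf A\|\|\mathbf B\|+\langle\mathbf A,\mathbf B\rangle\big),\qquad
\Gamma:=\frac{\Lambda}{\|\mathbf A+\mathbf B\|^2}=1-\frac{(\|\mathbf A\|-\|\mathbf B\|)^2}{\|\mathbf A+\mathbf B\|^2}.
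$$

Under (2.4), $\Gamma$ reduces to (1.1).

**Proposition 1.** *For all scores $K_1,K_2$ and all $\mathbf A,\mathbf B$ with $\mathbf A+\mathbf B\ne\mathbf 0$,*

$$
\inf_{f\in\mathcal F_p^1,\ g\in\mathcal F_q^1}\mathrm{ARE}_{f,g}(\phi_{K_1,K_2}/\phi_{\mathcal N})=\Gamma\,\eta_p(K_1)\,\eta_q(K_2).
$$

In particular, $\phi_{vdW}$ has the Chernoff-Savage property if and only if $\|\mathbf A\|=\|\mathbf B\|$. This scalar condition is weaker than the identity $\mathbf A=\mathbf B$ used in [16].

Sharpness comes from the following lemma. It expresses the fact that rare outliers can inflate a variance without being noticed by ranks.

**Lemma 1.** *For $f\in\mathcal F_k^1$ and $t\in(0,1]$, there exist $f_m\in\mathcal F_k^1$ such that, weakly in $L^2(0,1)$,*

$$
Q_{f_m}\rightharpoonup tQ_f,\qquad \varphi_{f_m}\circ Q_{f_m}\rightharpoonup t^{-1}\varphi_f\circ Q_f .
$$

*Proof.* For $t=1$, take $f_m=f$. Otherwise, let $\mathbf Z$ have radial function $f$. Put $\varepsilon=1/(m+1)$ and $v=(1-(1-\varepsilon)t^2)/\varepsilon\ge1$. Let $f_m$ correspond to the mixture

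$$
(1-\varepsilon)\,\mathrm{Law}(t\mathbf Z)+\varepsilon\,\mathcal N(\mathbf 0,v\mathbf I_k),
$$

which has covariance $\mathbf I_k$. Convexity of $(x,y)\mapsto x^2/y$ shows that $f_m\in\mathcal F_k^1$ and that

$$
\|\varphi_{f_m}\circ Q_{f_m}\|^2\le t^{-2}\|\varphi_f\circ Q_f\|^2+k .
$$

Also $\|Q_{f_m}\|^2=k$. The mixture density and its gradient converge locally uniformly to those of $t\mathbf Z$, so both sequences converge pointwise to the stated limits. Being bounded in $L^2$, they converge weakly. □

*Proof of Proposition 1.* For $x,y>0$,

$$
\|x\mathbf A+y\mathbf B\|^2=(x\|\mathbf A\|-y\|\mathbf B\|)^2+xy\,\Lambda. \tag{3.1}
$$

Take $x=c_1d_2$ and $y=d_1c_2$. Then $xy=(c_1d_1)(c_2d_2)\ge\eta_p(K_1)\eta_q(K_2)$, which gives the lower bound.

Conversely, fix $f,g$ and apply Lemma 1 to them with parameters $t_1,t_2$. In the limit, $(x,y)$ becomes $(tx,y/t)$, where $t=t_2/t_1$ is an arbitrary positive number. This leaves $xy$ unchanged, and the infimum over $t$ of the square in (3.1) is zero. The infimum of the ARE is thus at most $\Gamma c_1d_1c_2d_2$. Now minimize over $f$ and $g$. □

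The failure also occurs at familiar distributions. Under (2.4) with Gaussian $g$, the ARE of $\phi_{vdW}$ is

$$
\Big(\frac{\sigma_2^2c_1+\sigma_1^2d_1}{\sigma_1^2+\sigma_2^2}\Big)^2 .
$$

By the Cauchy-Schwarz inequality, $d_1<1$ for every non-Gaussian $f$. So the ARE is below one as soon as

$$
\sigma_1^2/\sigma_2^2>(c_1-1)/(1-d_1). \tag{3.2}
$$

For the bivariate Student distribution with three degrees of freedom, numerical evaluation gives $c_1\approx1.315$ and $d_1\approx0.900$. The threshold is then about $3.2$.

Could another rank test do better? Call a sequence of tests $\phi_n$ *rank-based* if there are $[0,1]$-valued measurable functions $\psi_n$, not depending on $(f,g)$, such that

$$
\phi_n-\psi_n(W_1,\dots,W_n)=o_P(1)
$$

under the null, for every $(f,g)$. This class contains:

- every function of the exact signs and ranks of distances, including tests whose scores are selected from them;
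- the tests $\phi_{K_1,K_2}$, by (2.6);
- for spherical marginals, the center-outward tests of [16], by Lemma 3.1 there.

A test has *asymptotic level* $\alpha$ if the $\limsup$ of its null rejection probability is at most $\alpha$. Its *asymptotic power* is the $\liminf$ of its rejection probability under (2.3).

**Proposition 2.** *Let $\mathcal A\ne\emptyset$ be the set of all pairs $(\mathbf A,\mathbf B)$ with prescribed values of $\|\mathbf A\|$, $\|\mathbf B\|$ and $\langle\mathbf A,\mathbf B\rangle$, such that $\mathbf A+\mathbf B\ne\mathbf 0$. Let $\phi_n$ be rank-based, with asymptotic level $\alpha$.*

*(i) The infimum of the asymptotic power of $\phi_n$ over $(\mathbf A,\mathbf B)\in\mathcal A$, $f\in\mathcal F_p^1$ and $g\in\mathcal F_q^1$ is at most $\beta(\Lambda)$. Equality holds for $\phi_{vdW}$.*

*(ii) Suppose that, for Gaussian $f$ and $g$, $\phi_n$ is asymptotically at least as powerful as Wilks' test throughout $\mathcal A$. Then it has the same limiting power as $\phi_{vdW}$ against every alternative (2.3).*

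Wilks' power on $\mathcal A$ is $\beta(\|\mathbf A+\mathbf B\|^2)$ for all $f,g$. Part (i) therefore says that $\Gamma$ is the largest efficiency that a rank-based test can guarantee. Part (ii) says that any rank-based test matching Wilks at the Gaussian inherits all the failures (3.2).

The proof needs one more lemma. An isonormal process on $\mathcal H$ is a centered Gaussian process $\xi$ with $\mathrm E\,\xi(h)\xi(h')=\langle h,h'\rangle$.

**Lemma 2.** *Let $\phi_n$ be rank-based. Every subsequence has a further subsequence along which, for all $(f,g,\mathbf A,\mathbf B)$, the rejection probability converges to*

$$
\pi(h):=\mathrm E[\psi L(h)],\qquad L(h):=\exp\{\xi(h)-\tfrac12\|h\|^2\}.
$$

*Here $h$ is given by (2.5), $\xi$ is isonormal on $\mathcal H$, and $\psi$ is a $[0,1]$-valued random variable not depending on $h$. Moreover, $h_m\rightharpoonup h$ in $\mathcal H$ implies $\pi(h_m)\to\pi(h)$.*

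*Proof.* By contiguity we may replace $\phi_n$ by $\psi_n$. Let $(e_j)$ be an orthonormal basis of $\mathcal H$. Under $\nu$, the sequence $(\psi_n,\Delta_n(e_1),\Delta_n(e_2),\dots)$ is tight in $[0,1]\times\mathbb R^{\mathbb N}$. Along a further subsequence it converges in law to $(\psi,\xi_1,\xi_2,\dots)$, where the $\xi_j$ are independent standard normal.

Put $\xi(h):=\sum_j\langle h,e_j\rangle\xi_j$. Since $\mathrm{Var}\,\Delta_n(h)=\|h\|^2$ for all $n$, truncating the expansion of $h$ shows that $(\psi_n,\Delta_n(h))$ converges in law to $(\psi,\xi(h))$ for every $h\in\mathcal H$. Le Cam's third lemma [18, Theorem 6.6] gives the first claim.

For the second, note that $\mathrm E[L(h)L(h')]=\exp\langle h,h'\rangle$. If $h_m\rightharpoonup h$, then $L(h_m)$ is bounded in $L^2$, and $\mathrm E[L(h_m)L(h')]\to\mathrm E[L(h)L(h')]$ for every $h'$. Hence $L(h_m)\rightharpoonup L(h)$ in the closed linear span of the $L(h')$. Replacing $\psi$ by its projection on that span does not change $\pi$, so $\pi(h_m)\to\pi(h)$. □

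*Proof of Proposition 2.* Take a subsequence as in Lemma 2, so that $\mathrm E\psi\le\alpha$. For a $p\times q$ matrix $\mathbf N$, let

$$
G_{\mathbf N}:=J_p(u_1)J_q(u_2)\,\mathbf U_1'\mathbf N\mathbf U_2 .
$$

The map $\mathbf N\mapsto G_{\mathbf N}$ is a linear isometry. Hence $\xi(G_{\mathbf N})=\langle\mathbf N,\boldsymbol\Xi\rangle$ for a matrix $\boldsymbol\Xi$ with independent standard normal entries.

For $x>0$, the average of $L(G_{\mathbf N})$ over the sphere $\|\mathbf N\|^2=x$ is a strictly increasing function of $\|\boldsymbol\Xi\|$. By the Neyman-Pearson lemma,

$$
\operatorname*{ave}_{\|\mathbf N\|^2=x}\pi(G_{\mathbf N})\le\beta(x), \tag{3.3}
$$

with equality only if $\psi=I_{[\|\boldsymbol\Xi\|^2>\chi^2_{pq,1-\alpha}]}$ a.s. Inequality (3.3) also holds for $x=0$.

(i) Fix $t>0$. The number $x_t:=\|t\mathbf A+\mathbf B/t\|^2$ is constant on $\mathcal A$. The set $\mathcal A$ is invariant under applying one orthogonal transformation of $\mathbb R^{pq}$ to both matrices. So $t\mathbf A+\mathbf B/t$ ranges over the whole sphere $\|\mathbf N\|^2=x_t$. By (3.3), some $(\mathbf A,\mathbf B)\in\mathcal A$ satisfies

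$$
\pi(G_{t\mathbf A+\mathbf B/t})\le\beta(x_t).
$$

Apply Lemma 1 to the standard Gaussian radial functions, for which $Q_f=\varphi_f\circ Q_f=J_k$, with $t_2/t_1=t$. Let $h_m$ be the resulting functions (2.5). Tensor products of weakly convergent sequences converge weakly, so $h_m\rightharpoonup G_{t\mathbf A+\mathbf B/t}$. Lemma 2 then gives $\lim_m\pi(h_m)\le\beta(x_t)$.

The asymptotic power at each of these alternatives is at most $\pi(h_m)$, and $\inf_tx_t=\Lambda$ by (3.1). This proves the upper bound. Equality for $\phi_{vdW}$ follows from Proposition 1 and (2.2).

(ii) For Gaussian $f,g$ we have $h=G_{\mathbf A+\mathbf B}$. The assumption thus forces equality in (3.3) at $x=\|\mathbf A+\mathbf B\|^2$, so $\psi$ is the indicator above. By (2.6), $\pi(h)$ is then the limiting power of $\phi_{vdW}$ for every $h$ of the form (2.5). The initial subsequence was arbitrary, so the whole sequence converges. □

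**Corollary 1.** *Consider the spherical Konijn model with fixed $\sigma_1>\sigma_2$ and $\delta\ne0$. Every rank-based test of asymptotic level $\alpha$ has strictly smaller asymptotic power than Wilks' test for some $\mathbf M$ with $\|\mathbf M\|=1$, with $\mathbf Y_2$ Gaussian and $\mathbf Y_1$ a mixture of two centered spherical Gaussians.*

*Proof.* The pairs (2.4) with $\|\mathbf M\|=1$ form a set $\mathcal A$, on which

$$
\Lambda=4\delta^2<\delta^2(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^2=\|\mathbf A+\mathbf B\|^2 .
$$

In the proof of (i), take $t_1=\sigma_2/\sigma_1$ and $t_2=1$, so that $x_t=\Lambda$. Then take $m$ large. □

Since $\Gamma\to0$ as $\sigma_1/\sigma_2\to\infty$, no rank-based test has a positive efficiency bound that is uniform in the variances.

## 4. The best Hodges-Lehmann bound for bounded scores

By Proposition 1, the scores enter the bound only through $\eta_p(K_1)$ and $\eta_q(K_2)$, so each can be optimized separately. Define the *sensitivity* of a score as

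$$
\gamma(K):=\sup K/\|K\| .
$$

The supremum of the norm of one standardized summand in (2.6) is $\sqrt{pq}\,\gamma(K_1)\gamma(K_2)$. The Wilcoxon score has sensitivity $\sqrt3$. We study

$$
\eta_k^*(\gamma):=\sup\{\eta_k(K):\gamma(K)\le\gamma\}.
$$

The solution involves Kummer's function ${}_1F_1$; the facts we use about it are in [14, Chapter 13]. For $0\le\lambda<2k$, let

$$
y(r):={}_1F_1\Big(\frac\lambda4;\frac k2;-\frac{r^2}2\Big),\qquad
s(r):=\frac{r}{k\,y(r)}\,{}_1F_1\Big(\frac\lambda4+1;\frac k2+1;-\frac{r^2}2\Big).
$$

The transformation ${}_1F_1(a;b;-x)=e^{-x}{}_1F_1(b-a;b;x)$ shows that $y$ and $s$ are positive for $r>0$. The differentiation formula gives $-2y'/y=\lambda s$, so $y\le1$.

We have $s(0)=0$ and $s'(0)=1/k$. Also $s(r)\sim1/r$ at infinity, because ${}_1F_1(a;b;x)$ is asymptotic to $e^xx^{a-b}$ times the ratio of the gamma function at $b$ and at $a$. Hence $s'$ has a first positive zero $\rho$. Let

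$$
\omega(r):=\kappa\,r^{k-1}e^{r^2/2}y^2(r),\qquad H(r):=\int_0^r\omega,
$$

where $\kappa$ is chosen so that $H(\rho)=1$. Finally, put

$$
K_\lambda:=s\circ H^{-1},\qquad V:=\|K_\lambda\|^2,\qquad b:=s(\rho)=\sup K_\lambda .
$$

**Proposition 3.** *Let $k\ge1$.*

*(i) For $0<\lambda<2k$, every score $K$ with $\gamma(K)\le\gamma(K_\lambda)$ satisfies*

$$
\eta_k(K)\le\eta_k(K_\lambda)=\frac{(2+\lambda V)^2}{16\,kV},
$$

*with equality only if $K$ is a multiple of $K_\lambda$.*

*(ii) Every $\gamma\ge\sqrt3$ equals $\gamma(K_\lambda)$ for some $\lambda\in(0,2k)$.*

Since $K_\lambda'(1-)=s'(\rho)/\omega(\rho)=0$, the optimal score is never linear. Therefore $\eta_k^*(\sqrt3)>\eta_k(K_W)$ for every $k$.

We first collect the identities behind the proof.

**Lemma 3.** *For $0\le\lambda<2k$,*

$$
s'+\Big(\frac{k-1}r+r\Big)s-\frac\lambda2s^2=1,\qquad \frac{\omega'}\omega=\frac{k-1}r+r-\lambda s, \tag{4.1}
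$$

$$
(\omega s')'=\omega s\Big(\frac{k-1}{r^2}-1\Big), \tag{4.2}
$$

$$
\int_0^\rho\Big(s'+\frac{(k-1)s}r+rs\Big)\omega\,dr=1+\frac{\lambda V}2=b\,\omega(\rho)+\lambda V. \tag{4.3}
$$

*Proof.* Kummer's equation reads

$$
y''+\Big(\frac{k-1}r+r\Big)y'+\frac\lambda2\,y=0 .
$$

Substituting $y'=-\lambda sy/2$ gives the first identity in (4.1) for $\lambda>0$, and the case $\lambda=0$ follows by continuity. The second identity follows from the definition of $\omega$. Differentiating the first and using the second gives (4.2).

The first equality in (4.3) is (4.1) integrated against $\omega$. For the second, observe that the integrand equals $(s\omega)'+\lambda s^2\omega$. □

*Proof of Proposition 3.* We prove a lower bound for $K_\lambda$ at every density, then a matching upper bound for every score, and then (ii).

*Lower bound.* We use the convexity device of Gastwirth and Wolff [5]. For $f\in\mathcal F_k$, let $\tau:=Q_f\circ H$ on $(0,\rho)$. Then $\tau'=\omega/\tilde f(\tau)>0$ and $\tau(0+)=0$. By (2.1),

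$$
C_k(K_\lambda,f)+D_k(K_\lambda,f)=\int_0^\rho\Big(\frac{s'}{\tau'}+\frac{(k-1)s}\tau+s\tau\Big)\omega\,dr. \tag{4.4}
$$

Write $\zeta(r):=\tau(r)-r$. We have $1/\tau'\ge1-\zeta'$ and $1/\tau\ge1/r-\zeta/r^2$, and both $s$ and $s'$ are nonnegative on $(0,\rho)$. By (4.3) and (4.2), the integral in (4.4) is therefore at least

$$
1+\frac{\lambda V}2-\int_0^\rho\Big(s'\zeta'+\Big(\frac{k-1}{r^2}-1\Big)s\zeta\Big)\omega\,dr
=1+\frac{\lambda V}2-\big[\omega s'\zeta\big]_0^\rho .
$$

The boundary term vanishes at $0$ because $\zeta(0+)=0$. Near $\rho$, we have $\omega s'=O(\rho-r)=O(1-H(r))$. Since $(1-u)Q_f(u)\to0$ as $u\to1$, the boundary term vanishes there too.

Thus $C_k+D_k\ge1+\lambda V/2$ for every $f$. Applying this to all rescalings of $f$ gives $2\sqrt{C_kD_k}\ge1+\lambda V/2$, that is,

$$
2\sqrt{k\,\eta_k(K_\lambda)}\ge\frac{1+\lambda V/2}{\sqrt V}. \tag{4.5}
$$

*Upper bound.* For $m\ge1$, let $f_m(r)$ be proportional to

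$$
e^{r^2/2}y^2(r)\exp\{-m(r-\rho)_+^2\}.
$$

Since $y\le1$ and $s$ is bounded, $f_m\in\mathcal F_k$. Its radial density is $\tilde f_m=z_m\,\omega\exp\{-m(r-\rho)_+^2\}$, with $z_m\to1$. Moreover,

$$
\varphi_{f_m}(r)+r=\lambda s(r)+2m(r-\rho)_+ .
$$

For any bounded score $K$, it follows that

$$
C_k(K,f_m)+D_k(K,f_m)\le\lambda\int_0^\infty K(\tilde F_m)\,s\,\tilde f_m\,dr+(\sup K)\int_\rho^\infty2m(r-\rho)\tilde f_m\,dr .
$$

As $m\to\infty$, the first integral tends to $\langle K,K_\lambda\rangle$ by dominated convergence. The second tends to $\omega(\rho)$. Using $2\sqrt{C_kD_k}\le C_k+D_k$, we get

$$
2\sqrt{k\,\eta_k(K)}\le\lambda\frac{\langle K,K_\lambda\rangle}{\|K\|}+\gamma(K)\,\omega(\rho)\le\lambda\sqrt V+\gamma(K)\,\omega(\rho).
$$

If $\gamma(K)\le\gamma(K_\lambda)=b/\sqrt V$, then by (4.3) the right-hand side is at most $(1+\lambda V/2)/\sqrt V$. Since $\lambda>0$, equality requires equality in the Cauchy-Schwarz inequality. Together with (4.5), this proves (i).

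*Range of sensitivities.* By (4.2), the initially positive function $\omega s'$ cannot decrease while $r^2\le k-1$. Hence $\rho^2>k-1$ and $s''(\rho)<0$. The first zero $\rho$ is thus simple, so $\rho$ and $\gamma(K_\lambda)$ are continuous in $\lambda\in[0,2k)$.

At $\lambda=0$, (4.1) gives $(s\omega)'=\omega$, so $s=H/\omega$. The function $\omega$ is then strictly increasing, and

$$
K_0(u)=\frac u{\omega(H^{-1}(u))}>\frac u{\omega(\rho)}=bu .
$$

Hence $V>b^2/3$ and $\gamma(K_0)<\sqrt3$.

As $\lambda\uparrow2k$, we have $s\to r/k$ and $s'\to1/k$ locally uniformly, so $\rho\to\infty$ and $b\to\infty$. Since $V\le2/\lambda$ by (4.3), $\gamma(K_\lambda)\to\infty$. The intermediate value theorem gives (ii). □

The gain over Wilcoxon scores becomes large as the dimension grows.

**Proposition 4.** *For fixed $\gamma>1$,*

$$
\lim_{k\to\infty}\frac1k\log\big(1-\eta_k^*(\gamma)\big)=-\mathcal I(\gamma),\qquad \mathcal I(\gamma):=\frac{\gamma^2-1}2-\log\gamma .
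$$

One direction rests on an explicit bound for truncated normal scores.

**Lemma 4.** *For $k\ge2$ and $a>0$, $\eta_k(\min(J_k,a))\ge\mathrm P(\chi_k^2\le a^2)^2$.*

*Proof.* In this proof only, let $\omega$ and $H$ be the $\chi_k$ density and distribution function, and let $s(r)=\min(r,a)$. With $\tau=Q_f\circ H$, formula (4.4) holds for $K=\min(J_k,a)$, the integral now being over $(0,\infty)$.

On $(0,a)$, use $1/\tau'\ge2-\tau'$ and $r/\tau\ge2-\tau/r$. On $(a,\infty)$, keep only the term $s\tau\ge a\tau(a)$. Since $\omega'/\omega=(k-1)/r-r$, we obtain

$$
\begin{aligned}
C_k+D_k&\ge2kH(a)-\int_0^a(\tau\omega)'\,dr+a\tau(a)(1-H(a))\\
&=2kH(a)+\tau(a)\big\{a(1-H(a))-\omega(a)\big\}.
\end{aligned}
$$

The term in braces is nonnegative, because $\int_a^\infty r^{k-1}e^{-r^2/2}dr\ge a^{k-2}e^{-a^2/2}$ for $k\ge2$. Rescaling $f$ gives $C_kD_k\ge k^2H(a)^2$. The claim follows since $\|K\|^2\le k$. □

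*Proof of Proposition 4.* By Cramér's theorem, $\mathrm P(\chi_k^2>t^2k)=e^{-k\mathcal I(t)+o(k)}$ for $t>1$.

Take $1<t<\gamma$ and $K=\min(J_k,t\sqrt k)$. Then $\|K\|^2/k\to1$, so $\gamma(K)\le\gamma$ for large $k$. Lemma 4 gives

$$
1-\eta_k^*(\gamma)\le2\,\mathrm P(\chi_k^2>t^2k).
$$

Letting $t\uparrow\gamma$ shows that the $\limsup$ is at most $-\mathcal I(\gamma)$.

Conversely, let $\|K\|=1$ and $K\le\gamma$. Put $\mu:=\langle K,J_k\rangle\le\sqrt k$. The Gaussian density gives $\eta_k(K)\le\mu^2/k$. Since $\mu K\le\gamma\sqrt k$,

$$
k\big(1-\eta_k(K)\big)\ge k-\mu^2=\|J_k-\mu K\|^2\ge\mathrm P(\chi_k>\gamma\sqrt k+1)=e^{-k\mathcal I(\gamma)+o(k)} .
$$

This bound is uniform in $K$, which completes the proof. □

Combining Propositions 1, 3 and 4 gives the following.

**Corollary 2.** *Among the tests $\phi_{K_1,K_2}$ whose scores have sensitivity at most that of the Wilcoxon score, the largest lower bound on the ARE relative to Wilks' test is $\Gamma\,\eta_p^*(\sqrt3)\,\eta_q^*(\sqrt3)$. It is attained by scores of the form $K_\lambda$. As $\min(p,q)\to\infty$,*

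$$
\eta_p^*(\sqrt3)\,\eta_q^*(\sqrt3)=1-\exp\big\{-\big(1-\tfrac12\log3+o(1)\big)\min(p,q)\big\}.
$$

For illustration, take $p=q=10$ and equal variances. The Wilcoxon bound in [7] is $0.742$. The score $\min(J_{10},\sqrt{29})$ has sensitivity below $\sqrt3$, and $\mathrm P(\chi_{10}^2>29)<0.00125$. By Lemma 4, the corresponding test has ARE at least $0.995$.

## 5. Final comments

The two bounds of [7] have different limits. The Chernoff-Savage bound depends on a balance between the two directions of dependence, and no rank-based test restores it when that balance fails. The Wilcoxon bound, by contrast, is far from optimal in high dimensions, where bounded scores need cost only an exponentially small amount of efficiency.

Three restrictions should be kept in mind. Proposition 2 concerns rank-based tests, and says nothing about procedures that also use the actual distances, for instance to estimate the radial densities. Proposition 3 optimizes within the product-score tests of [17]; we have not determined whether bounded scores that are joint functions of the two ranks do better. Finally, Proposition 4 lets the dimension grow after the Pitman limit has been taken.
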